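# Consensus on Independent Random Digraphs: Free Shuffles Are the Only Obstruction to Reading Ergodicity from the Mean Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the mean of a random network determines whether the network reaches consensus. The weighted adjacency matrices are stochastic, of fixed size and independent over time. We assume no stationarity, self-confidence, balance or membership in Class $\mathcal P^*$. We identify a single obstruction, a *free shuffle*, which is defined by two series in the first and second moments of the individual matrices. A chain without a free shuffle almost surely has as many extremal absolute probability sequences as its expected chain. In particular, it is almost surely ergodic if and only if its expected chain is ergodic. Conversely, by deleting steps and inserting deterministic ones, any chain with a free shuffle can be made ergodic in the mean and almost surely non-ergodic. We then consider non-Bayesian social learning with an unidentifiable true state, positive priors on that state, and signals independent of the network. On an independent chain without a free shuffle, the agents almost surely come to agree on the relative weights of the indistinguishable states, from every starting time and all such priors, if and only if the expected chain is ergodic.

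## 1 INTRODUCTION

People and devices form their opinions through contacts that are partly scheduled and partly accidental. An observer can often estimate how much weight one agent gives another on average, while the contacts that actually take place remain unknown. It is therefore important to know what the average network reveals about the long-run behavior of the real one.

Two standard models of this process are DeGroot's averaging rule [1] and the non-Bayesian learning rule of [2], which combines averaging with private observations. Parasnis, Franceschetti and Touri [3] studied the second rule on independent random digraphs with non-identical distributions. Their central hypothesis, membership in Class $\mathcal P^*$, concerns the expected chain, and they point out that almost every realization may violate it [3, Remark 1]. Their connectivity hypothesis, on the other hand, concerns the realizations. When the true state is unidentifiable, they obtain agreement for deterministic, uniformly strongly connected networks [3, Theorem 2]. They close by asking for necessary and sufficient connectivity criteria on random graphs.

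This raises a basic question: **for which kinds of randomness does consensus pass from the mean network to its realizations?** The known sufficient conditions combine a form of self-confidence with either stationarity [4, 5] or a uniform lower bound on every agent's social power [6, 7]. Both requirements are restrictive. Agents sometimes replace their opinions outright, and their influence may fade or disappear.

Some condition is necessary. Agents who merely permute their opinions at random never agree, although their expected opinions do. We show that this is the only mechanism of failure, and that it can always be detected in single time steps.

The contributions are the following.

1. ***An Exact Obstruction:*** An independent chain with no free shuffle is almost surely ergodic if and only if its expected chain is ergodic. More generally, the two chains have the same number of extremal absolute probability sequences. The absence of a free shuffle is also necessary if the conclusion is to survive deleting steps and inserting deterministic ones (Theorem 1).
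2. ***Agreement without Identifiability:*** Suppose that the truth is unidentifiable, all priors on it are positive, and the network is independent of the signals. Then non-Bayesian agents agree on the indistinguishable states from every start if and only if the chain is almost surely ergodic. For independent chains with no free shuffle, this is a condition on the mean network alone (Theorem 2).
3. ***Classification of Random Mechanisms:*** When arbitrary deterministic steps are allowed between the random ones, one inequality characterizes the families of laws for which the mean decides ergodicity. For families specified by a set of digraphs and a lower bound on the nonzero weights, it becomes a forbidden pattern in pairs of graphs (Corollaries 1 and 2).
4. ***Methodological Contribution:*** A martingale with bounded increments that stays near at most $N$ deterministic points at each time has variance bounded independently of its length (Lemma 2). This fact takes the place of the Lyapunov estimates that self-confidence usually provides.

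*Related works:* Tahbaz-Salehi and Jadbabaie showed that the mean decides consensus for i.i.d. [4] and stationary ergodic [5] matrices with positive diagonals. The closest results for non-identical distributions are those of Touri and Nedić [6, 7], who characterize ergodicity by infinite flow under weak aperiodicity and Class $\mathcal P^*$. The results of [7] also cover adapted chains, which we do not treat. Class $\mathcal P^*$ is characterized for strongly aperiodic chains in [8]. The appearance of permutation groups in products of i.i.d. stochastic matrices goes back to Rosenblatt [9].

The structure of deterministic chains that we use is due to Kolmogorov [10] and Blackwell [11]. It was developed by Sonin [12] and applied to consensus in [13, 14]. Sonin's work also uses martingales with boundedly many values, through a barrier-crossing estimate. Lemma 2 is an anti-concentration statement in the spirit of [15], but it places no lower bound on conditional variances. Learning with deterministic time-varying weights and an identifiable state is studied in [16, 17].

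Section 2 describes the model and Section 3 reviews absolute probability sequences. Section 4 states and proves the theorems, Section 5 gives applications, and Section 6 concludes.

**Notation:** Let $[n]=\{1,\dots,n\}$, with $n\ge2$. A matrix, possibly rectangular, is *stochastic* if its rows are probability vectors. A *chain* is a sequence $\{A(t)\}_{t\ge0}$ of $n\times n$ stochastic matrices. We write $A(T:t)=A(T-1)\cdots A(t)$, $A(t:t)=I$ and $\bar A(t)=\mathbb E A(t)$.

Row $i$ of $M$ is $M_i$. For $y\in[n]^k$, the matrix $M[y]$ has rows $M_{y_1},\dots,M_{y_k}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, so $\|M\|_2^2\le\|M\|_1$ when all entries lie in $[-1,1]$. Finally, $\operatorname{Var}M=\mathbb E\|M-\mathbb EM\|_2^2$.

## 2 PROBLEM FORMULATION

### 2.1 The Non-Bayesian Learning Model

We use the model of [2, 3]. The set of states $\Theta$ is finite and contains the true state $\theta^*$. At time $t\geq1$, agent $i$ receives a signal $\omega_{i,t}$ from a finite set, on which her likelihoods $l_i(\cdot|\theta)$ are strictly positive. The signal vectors are i.i.d. over time with marginals $l_i(\cdot|\theta^*)$, and they may be correlated across agents. The states that nobody can distinguish from the truth form the set
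$$\Theta^*=\{\theta: l_i(\cdot|\theta)=l_i(\cdot|\theta^*)\text{ for all }i\}.$$

The network is a random chain $A(t)=(a_{ij}(t))$. With $m_{i,t}(\cdot)=\sum_\theta l_i(\cdot|\theta)\mu_{i,t}(\theta)$, beliefs evolve by
$$\mu_{i,t+1}(\theta)=a_{ii}(t)\frac{l_i(\omega_{i,t+1}|\theta)}{m_{i,t}(\omega_{i,t+1})}\mu_{i,t}(\theta)+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta).\tag{1}$$

### 2.2 Ergodicity and Agreement

**Definition 1 (Ergodicity).** A deterministic chain is *ergodic* if, for every $t$, the product $A(T:t)$ converges to a matrix with identical rows as $T\to\infty$.

**Definition 2 (Agreement).** The agents *agree on $\Theta^*$* if the following holds for every starting time $s$ and all deterministic priors with $\min_i\mu_{i,s}(\theta^*)>0$: the conditional beliefs $\mu_{i,t}(\cdot\mid\Theta^*)$, $i\in[n]$, almost surely converge to a common limit.

On paths where the agents also rule out the states outside $\Theta^*$, agreement on $\Theta^*$ gives convergence of their full beliefs to a consensus.

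## 3 Revisiting Absolute Probability Sequences: The Rank of a Chain

**Definition 3 (Absolute probability sequence [10]).** Probability row vectors $\{q(t)\}_{t\ge0}$ form an *absolute probability sequence* of a deterministic chain if $q(t+1)A(t)=q(t)$ for all $t$.

These sequences form a convex set $\mathcal A$. We call the number of its extreme points the *rank* of the chain (compare [14]). Informally, it is the number of independent opinions that the network can sustain forever. Put $\mathcal K(t)=\{q(t):q\in\mathcal A\}$. The next lemma is classical [10, 11], and we include its short proof.

**Lemma 1.** *The set $\mathcal A$ is the convex hull of its extreme points $q^1,\dots,q^r$, where $1\le r\le n$. Moreover:*

*(a) As $T\to\infty$, the convex hull of the rows of $A(T:t)$ decreases to $\mathcal K(t)$. Hence the chain is ergodic if and only if $r=1$.*

*(b) For all $\alpha$ and $t$, $\ \sum_i q^\alpha_i(T)\,\|A(T:t)_i-q^\alpha(t)\|_1\to0$ as $T\to\infty$.*

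*(c) For $\alpha\ne\beta$, $\ \sum_i\min\{q_i^\alpha(T),q_i^\beta(T)\}\to0$. Hence $q^1(T),\dots,q^r(T)$ are linearly independent for large $T$.*

**Proof:** Any sequence of times $T\to\infty$ has a subsequence along which $A(T:t)\to\Phi(t)$ for every $t$. Since $\Phi(t+1)A(t)=\Phi(t)$, each row sequence $\Phi_i$ lies in $\mathcal A$. Given $q\in\mathcal A$, pass to a further subsequence with $q(T)\to w$. Then $q(t)=q(T)A(T:t)$ yields $q=\sum_iw_i\Phi_i$. Thus $\mathcal A=\operatorname{conv}\{\Phi_1,\dots,\Phi_n\}$.

The hulls in (a) are nested and contain $\mathcal K(t)$, and all limit points of the rows lie in $\mathcal K(t)$. This proves (a). If $q$ is extreme, then $\Phi_i=q$ whenever $w_i>0$. Since the original sequence of times was arbitrary, (b) follows.

For (c), choose $t$ with $q^\alpha(t)\ne q^\beta(t)$. The sum in (c), multiplied by $\|q^\alpha(t)-q^\beta(t)\|_1$, is at most the total of the sums in (b) for $\alpha$ and $\beta$. Every limit point of $(q^1(T),\dots,q^r(T))$ therefore consists of vectors with disjoint supports, which gives linear independence for large $T$. $\square$

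If the $q^\alpha(t)$ are linearly independent at one time, they remain so at all later times. Thus $\dim\mathcal K(t)$ increases to $r-1$. For a random chain, (a) shows that the polytope $\mathcal K(t)$ is a measurable function of $A(t),A(t+1),\dots$. By Kolmogorov's zero-one law, the rank of an independent chain is almost surely constant.

## 4 The Main Result and its Derivation

**Definition 4 (Tests and overlap).** A *test* consists of an integer $2\le k\le n$, a tuple $y\in[n]^k$, and a coloring of the agents with colors in $[k]$. We encode the coloring as an $n\times k$ stochastic matrix $C$ with entries in $\{0,1\}$. The *outcome* of the test on a stochastic matrix $A$ is the $k\times k$ stochastic matrix $Q=(AC)[y]$. The *overlap* of such a matrix is
$$\operatorname{ov}(Q)=\sum_{\alpha\ne\beta}\langle Q_\alpha,Q_\beta\rangle,$$
where the sum is over ordered pairs.

Row $\alpha$ of $Q$ is the mixture of colors that agent $y_\alpha$ hears. The overlap vanishes exactly when $Q$ is a permutation matrix. Let $Q^\sharp$ be a permutation matrix nearest to $Q$ in $\|\cdot\|_1$. Here and below, ties are broken in a fixed order. Lemma 6 in the appendix shows that
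$$\frac{\operatorname{ov}(Q)}{2k}\le\|Q-Q^\sharp\|_1\le k^3\operatorname{ov}(Q),\qquad k-\|Q\|_2^2\le k^3\operatorname{ov}(Q).\tag{2}$$

**Definition 5 (Free shuffle).** A random chain has a *free shuffle* if there are a test and a deterministic set of times $\mathcal T$ such that the outcomes $Q(t)=(A(t)C)[y]$ satisfy
$$\sum_{t\in\mathcal T}\mathbb E\operatorname{ov}(Q(t))<\infty\qquad\text{and}\qquad\sum_{t\in\mathcal T}\operatorname{Var}Q(t)=\infty .$$

In words, the colors are rearranged at random without end, while only a finite amount of merging takes place.

**Example 1.** Let $n=3$. At even times, a fair coin selects agent 1 or agent 2 to copy agent 3. At odd times, $(x_1,x_2,x_3)$ is replaced by $(x_1,x_1,x_2)$. Take $y=(1,2)$ and the color classes $\{1,2\}$ and $\{3\}$. The outcome at even times is a uniformly random permutation matrix, so this is a free shuffle.

An even step followed by an odd step sends $(a,a,b)$ to $(a,a,b)$ or $(b,b,a)$. Hence no realization is ergodic. The expected chain reaches exact consensus within four steps.

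Our results use the following assumptions.

I. **(Independent chain).** The matrices $A(0),A(1),\dots$ are independent.

II. **(No free shuffle).** The chain has no free shuffle.

III. **(Exogenous network).** The chain is independent of the signals.

A *variant* of a chain is any chain obtained by keeping a deterministic subsequence of its matrices and inserting deterministic stochastic matrices at deterministic positions. Every chain is a variant of itself.

**Theorem 1.** *Under Assumption I, the following are equivalent.*

*(i) The chain has no free shuffle.*

*(ii) Every variant almost surely has the same rank as its expected chain.*

*(iii) Every variant is almost surely ergodic if and only if its expected chain is ergodic.*

*Suppose these conditions hold, and let $\pi^1,\dots,\pi^{\bar r}$ be the extremal absolute probability sequences of $\{\bar A(t)\}$. Then those of $\{A(t)\}$ are almost surely*
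$$\hat\pi^\alpha(t)=\lim_{T\to\infty}\pi^\alpha(T)A(T:t),\qquad\alpha\in[\bar r],\tag{3}$$
*and $\mathbb E\hat\pi^\alpha(t)=\pi^\alpha(t)$.*

**Theorem 2.** *Suppose that Assumption III holds and $|\Theta^*|\ge2$.*

*(i) The agents agree on $\Theta^*$ if and only if $\{A(t)\}$ is almost surely ergodic.*

*(ii) If Assumptions I and II also hold, the agents agree on $\Theta^*$ if and only if $\{\bar A(t)\}$ is ergodic.*

**Remark 1.** Variants are needed for the converse in Theorem 1. A chain with a free shuffle may be ergodic because of what happens at other times. The theorem says that every failure of the mean network to predict the rank involves a free shuffle, and that every free shuffle causes such a failure in some variant.

### Using Martingales with Few Values to Analyze Matrix Products

The main difficulty is to pass from single steps to long products. A long product might act as a random permutation even though no single factor does, much as a majority of many coins is random although typically no single coin can change it. We show in four steps that a fixed number of agents cannot produce this effect.

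***1) Martingales That Stay Near Few Points.***

**Lemma 2.** *For every integer $N\ge0$ there is a constant $D_N<\infty$ with the following property. Let $(V_t)_{t=0}^T$ be a real martingale with $V_0$ constant and $|V_{t+1}-V_t|\le1$, and let $\tau\le T$ be a stopping time. Suppose there are deterministic sets $\Sigma_t\subset\mathbb R$, each with at most $N$ points, such that $\operatorname{dist}(V_t,\Sigma_t)\le1$ on $\{t<\tau\}$. Then $\mathbb E(V_\tau-V_0)^2\le D_N$.*

**Proof:** Let $D_N(T)\le T$ be the best constant for horizons up to $T$. The bound also holds conditionally. If the distance condition holds on $\{\sigma\le t<\sigma'\}$ for stopping times $\sigma\le\sigma'$, then
$$\mathbb E[(V_{\sigma'}-V_\sigma)^2\mid\mathcal F_\sigma]\le D_N(T).$$
This follows by applying the definition to the conditional law of the process after $\sigma$.

We use induction on $N$. For $N=0$ we have $\tau=0$, so $D_0=0$. Let $N\ge1$, and replace $V_t$ by $V_{t\wedge\tau}$.

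*Intervals on which one location is occupied.* Fix times $a<b$ and $h\in\mathbb R$, and suppose that $\Sigma_t$ meets $[h-12,h+12]$ for all $a\le t<b$. Put $v=\mathbb E(V_b-V_a)^2$. Starting from $\sigma_0=a$, define
$$\sigma_m'=b\wedge\min\{t\ge\sigma_m:|V_t-h|\le13\},\qquad \sigma_{m+1}=b\wedge\min\{t\ge\sigma'_m:|V_t-h|\ge14\}.$$

For $\sigma_m\le t<\sigma_m'\wedge\tau$, the value $V_t$ is within 1 of $\Sigma_t\setminus[h-12,h+12]$, which has at most $N-1$ points. The increment over $[\sigma_m,\sigma_m']$ therefore has conditional second moment at most $D_{N-1}$. The increment over $[\sigma'_m,\sigma_{m+1}]$ is at most 28 in absolute value.

If $\sigma_m<b$, the submartingale $|V_t-h|$ has made $m$ upcrossings of $[13,14]$ since time $a$. By Doob's upcrossing inequality, the expected number of upcrossings in $[a,b]$ is at most
$$\mathbb E(|V_b-h|-13)^+-\mathbb E(|V_a-h|-13)^+\le\sqrt v.$$
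With $L=D_{N-1}+28^2$, orthogonality of martingale increments gives
$$v\le L\sum_{m\ge0}\mathbb P(\sigma_m<b)\le L(1+\sqrt v),\qquad\text{and hence}\qquad v\le4L^2.\tag{4}$$

*Counting the intervals.* Let $t^*$ be the first $t$ with $\mathbb P(\tau>t)\le1/2$. We cut $[0,t^*]$ at deterministic times $0=t_0<\dots<t_M=t^*$. Given $t_m<t^*$, choose $h_m\in\Sigma_{t_m}$ such that
$$E_m=\{\tau>t_m,\ |V_{t_m}-h_m|\le1\}$$
has probability at least $1/(2N)$. Let $t_{m+1}$ be the next time at which $\Sigma_t$ misses $[h_m-12,h_m+12]$, or $t^*$ if that comes first. By (4),
$$\mathbb E(V_{t^*}-V_0)^2\le4L^2M.$$

At most $4N$ indices $m$ satisfy $\mathbb P(t_m<\tau\le t_{m+1})\ge1/(4N)$. Consider any other index $m\le M-2$. Then $\mathbb P(\tau>t_{m+1}\mid E_m)\ge1/2$, and $|V_{t_{m+1}}-h_m|\ge11$ on $\{\tau>t_{m+1}\}$.

Let $(V',\tau')$ be an independent copy of $(V,\tau)$, with corresponding events $E_m'$. The number $\mathbb E[V'_{t_{m+1}}\mid E_m']$ is within 1 of $h_m$. Jensen's inequality therefore gives
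$$\mathbb E\big[\,|V_{t_{m+1}}-V'_{t_{m+1}}|\ \big|\ E_m\cap E_m'\big]\ge\tfrac{11}2-1>4,$$
whereas $|V_{t_m}-V'_{t_m}|\le2$ on $E_m\cap E'_m$. Since $|V_t-V_t'|$ is a submartingale, its expectation increases by at least $1/(2N^2)$ over this interval, and it does not decrease over the others. Consequently,
$$\frac{M-1-4N}{2N^2}\le\mathbb E|V_{t^*}-V'_{t^*}|\le\sqrt{8L^2M}.$$
This bounds $M$ by a constant $M_N$ that depends only on $N$.

Finally, the conditional bound at time $t^*$ gives
$$\mathbb E(V_\tau-V_0)^2\le4L^2M_N+\tfrac12D_N(T).$$
Taking the supremum yields $D_N(T)\le8L^2M_N$ for every $T$. $\square$

***2) One Step with Mixed Colors.*** By Lemma 7 in the appendix, Assumption II provides a constant $\Gamma$ and a summable sequence $b_t\ge0$ such that
$$\operatorname{Var}Q\le\Gamma\,\mathbb E\operatorname{ov}(Q)+b_t\quad\text{for the outcome $Q$ of every test on }A(t).\tag{5}$$
Inside a product, the agents hold mixtures of colors. The next lemma extends (5) to that situation.

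**Lemma 3.** *Let $A=A(t)$ satisfy (5). Fix $2\le k\le n$, a deterministic $n\times k$ stochastic matrix $X$, a tuple $u\in[n]^k$, and $0<\zeta\le1/(4n^3)$. Put*
$$Z=(AX)[u],\qquad W=\sum_{\alpha}\sum_ja_{u_\alpha j}\|X_j-Z_\alpha\|_2^2.$$
*Then some deterministic permutation matrix $P$ satisfies*
$$\mathbb P(\|Z-P\|_1>k^3\zeta)\le c\,\big(\mathbb EW+\mathbb P(\operatorname{ov}(Z)>\zeta)+b_t\big),$$
*where $c$ depends only on $n$ and $\Gamma$.*

**Proof:** Color each agent $j$ by a largest coordinate of $X_j$. Call this coloring $C$, and let $Q=(AC)[u]$.

On the event $G=\{\operatorname{ov}(Z)\le\zeta\}$, (2) gives $\|Z-Z^\sharp\|_1\le k^3\zeta\le1/4$. Suppose that $G$ holds and $Z^\sharp_{\alpha\gamma}=1$. Then $Z_{\alpha\gamma}\ge3/4$, while $X_{j\gamma}\le1/2$ for every $j$ not colored $\gamma$. Hence
$$1-Q_{\alpha\gamma}\le16\sum_ja_{u_\alpha j}\|X_j-Z_\alpha\|_2^2.$$
Summing over $\alpha$ gives $\|Q-Z^\sharp\|_1\le32W$ on $G$. Therefore
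$$e:=\mathbb E\|Q-Z^\sharp\|_1\le32\,\mathbb EW+2k\,\mathbb P(G^c).$$

By (2), $\mathbb E\operatorname{ov}(Q)\le2ke$. Applying (5) to $Q$, we obtain
$$\operatorname{Var}Z^\sharp\le2\operatorname{Var}Q+2e\le(4k\Gamma+2)e+2b_t.$$

Let $P$ be a most likely value of $Z^\sharp$, and let $P'$ be an independent copy of $Z^\sharp$. Then
$$\mathbb P(Z^\sharp\ne P)\le\mathbb P(Z^\sharp\ne P')\le\tfrac12\mathbb E\|Z^\sharp-P'\|_2^2=\operatorname{Var}Z^\sharp.$$
The event $\{\|Z-P\|_1>k^3\zeta\}$ is contained in $G^c\cup\{Z^\sharp\ne P\}$, which completes the proof. $\square$

***3) From Single Steps to Products of Any Length.***

**Lemma 4.** *For every $\kappa>0$ there is an $\varepsilon>0$, depending only on $n$, $\Gamma$ and $\kappa$, with the following property. Let $A(s),\dots,A(T-1)$ be independent and satisfy (5), with $\sum_{t=s}^{T-1}b_t\le\varepsilon$. If the outcome $Q=(A(T:s)C)[y]$ of a test satisfies $\mathbb E\operatorname{ov}(Q)\le\varepsilon$, then $\operatorname{Var}Q\le\kappa$.*

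**Proof:** Fix $0<\zeta\le1/(4n^3)$. Constants in $O(\cdot)$ depend only on $n$ and $\Gamma$.

*Two martingales.* For $s\le t\le T$, let $\mathcal F_t$ be generated by $A(s),\dots,A(t-1)$, and define
$$X(t)=A(t:s)C,\qquad\rho_t(u)=\mathbb E\prod_{\alpha=1}^kA(T:t)_{y_\alpha u_\alpha}\quad(u\in[n]^k).$$
Each $\rho_t$ is a deterministic probability distribution whose $\alpha$-th marginal is $\bar A(T:t)_{y_\alpha}$. Since $A(T:t)$ is independent of $\mathcal F_t$,
$$Y_t:=\mathbb E[Q\mid\mathcal F_t]=\sum_u\rho_t(u)X(t)[u],\qquad B_t:=\mathbb E[\operatorname{ov}(Q)\mid\mathcal F_t]=\sum_u\rho_t(u)\operatorname{ov}(X(t)[u]).$$
Let $\sigma$ be the first $t\in[s,T]$ with $B_t>\zeta^2$, and let $\sigma=\infty$ if there is none. The maximal inequality gives $\mathbb P(\sigma\le T)\le\varepsilon/\zeta^2$.

*Large jumps are rare.* Conditionally on $\mathcal F_t$, apply Lemma 3 to $A(t)$, $X(t)$ and $u$. This gives $Z_t(u)=X(t+1)[u]$, a quantity $W_t(u)$, and an $\mathcal F_t$-measurable permutation matrix $P_t(u)$.

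Put $g_t=\sum_u\rho_t(u)\,\mathbb E\|X(t)[u]\|_2^2$. The identity
$$W_t(u)=\sum_{\alpha,j}a_{u_\alpha j}(t)\|X(t)_j\|_2^2-\|Z_t(u)\|_2^2,$$
together with the formula for the marginals of $\rho_t$, shows that $\sum_u\rho_{t+1}(u)\mathbb EW_t(u)=g_t-g_{t+1}$. By telescoping and (2),
$$\sum_{t=s}^{T-1}\sum_u\rho_{t+1}(u)\,\mathbb EW_t(u)=k-\mathbb E\|Q\|_2^2\le k^3\varepsilon.\tag{6}$$

Call $u$ *heavy* at step $t$ if $\rho_{t+1}(u)\ge\zeta$. For heavy $u$, define
$$R_t(u)=\{\sigma>t,\ \|Z_t(u)-P_t(u)\|_1>k^3\zeta\}.$$
If $u$ is heavy, $\sigma>t$ and $\operatorname{ov}(Z_t(u))>\zeta$, then $B_{t+1}>\zeta^2$, so $\sigma=t+1$. Lemma 3 therefore gives
$$\mathbb P(R_t(u))\le c\,\big(\mathbb EW_t(u)+\mathbb P(\sigma=t+1)+b_t\big).$$
Combining this with (6), we get
$$\sum_t\sum_{u\text{ heavy}}\rho_{t+1}(u)\,\mathbb P(R_t(u))=O(\varepsilon/\zeta^2).\tag{7}$$

*Removing the large jumps.* Define
$$J_t=\sum_{u\text{ heavy}}\rho_{t+1}(u)\big(Z_t(u)-P_t(u)\big)\mathbf 1_{R_t(u)},\qquad H_t=\sum_{t'=s}^{t-1}\big(J_{t'}-\mathbb E[J_{t'}\mid\mathcal F_{t'}]\big).$$
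Convexity and (7) imply
$$\mathbb E\|H_T\|_2^2\le\sum_t\mathbb E\|J_t\|_2^2=O(\varepsilon/\zeta^2).$$
By the maximal inequality, the event
$$G=\{\sigma>T,\ \max_t\|H_t\|_2\le\zeta\}$$
satisfies $\mathbb P(G^c)=O(\varepsilon/\zeta^4)$.

Consider the martingale $V_t=Y_{t\wedge\sigma}-H_t$, which starts at $V_s=\mathbb EQ$. On $\{\sigma\le t\}$ its next increment is zero. On $\{\sigma>t\}$ that increment is $Y_{t+1}-J_t$ minus its conditional mean, and
$$\Big\|Y_{t+1}-J_t-\sum_{u\text{ heavy}}\rho_{t+1}(u)P_t(u)\Big\|_1\le k^3\zeta+kn^k\zeta.$$
The two terms on the right account for the heavy tuples and the remaining tuples, respectively. The sum on the left is $\mathcal F_t$-measurable. Hence
$$\|V_{t+1}-V_t\|_1\le\eta:=2(k^3+kn^k)\zeta.$$

*Applying Lemma 2.* Let $\tau$ be the earliest of $\sigma$, $T$ and the first $t$ with $\|H_t\|_2>\zeta$. For $t<\tau$, (2) shows that every entry of $V_t$ is within $k^3\zeta^2+\zeta\le\eta$ of the corresponding entry of
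$$\sum_u\rho_t(u)\,(X(t)[u])^\sharp.$$
That entry is a subset sum of the deterministic numbers $\rho_t(u)$, and there are at most $N=2^{n^n}$ such sums. Applying Lemma 2 to each entry of $V/\eta$ gives
$$\mathbb E\|V_\tau-\mathbb EQ\|_2^2\le k^2D_N\eta^2=O(\zeta^2).$$

On $G$ we have $\tau=T$ and $\|Q-V_\tau\|_2\le\zeta$. Thus $\operatorname{Var}Q=O(\zeta^2+\varepsilon/\zeta^4)$. It remains to choose first $\zeta$ and then $\varepsilon$ small enough. $\square$

***4) Detecting the Rank with a Deterministic Test.***

**Lemma 5.** *Let an independent chain have rank $r\ge2$ almost surely, and let $\varepsilon>0$. For all sufficiently large $s$ and every $T>s$, there is a deterministic test with $k=r$ whose outcome $Q$ on $A(T:s)$ satisfies $\mathbb E\operatorname{ov}(Q)\le\varepsilon$.*

**Proof:** We choose the coloring from the past and the tuple from the future, and then use independence.

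Fix $t_0$ such that $\Omega_0=\{\dim\mathcal K(t_0)=r-1\}$ has probability at least $1-\varepsilon/(2r^2)$. On $\Omega_0$, the polytope $\mathcal K(t)$ has exactly the $r$ vertices $q^\alpha(t)$ for every $t\ge t_0$. Label them so that the vectors $v^\alpha=q^\alpha(t_0)$ are in lexicographic order. Set $v^\alpha=0$ off $\Omega_0$.

*The coloring.* By martingale convergence,
$$v^\alpha_s:=\mathbb E[v^\alpha\mid A(0),\dots,A(s-1)]\to v^\alpha\quad\text{a.s.}$$
For $s>t_0$, give agent $j$ the color $\alpha$ for which $v_s^\alpha$ is nearest to $A(s:t_0)_j$. This coloring $C_s$ depends only on the matrices before time $s$. On $\Omega_0$ the $v^\alpha$ are distinct, so Lemma 1(b) gives
$$\xi_s:=\max_\alpha\sum_{j\text{ not colored }\alpha}q_j^\alpha(s)\to0\quad\text{a.s. on }\Omega_0.$$

*The tuple.* If $\mathcal K(T)$ has $r$ vertices, list them lexicographically and let $y_\gamma$ be the index of a largest coordinate of the $\gamma$-th vertex. Otherwise let $y=(1,\dots,r)$. This tuple depends only on the matrices from time $T$ onward.

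On $\Omega_0$, suppose that the $\gamma$-th vertex is $q^\alpha(T)$. Then, entrywise,
$$q^\alpha(s)=q^\alpha(T)A(T:s)\ge\tfrac1nA(T:s)_{y_\gamma}.$$
So row $\gamma$ of $Q=(A(T:s)C_s)[y]$ has mass at least $1-n\xi_s$ in column $\alpha$. The map $\gamma\mapsto\alpha$ is a bijection, and (2) gives $\operatorname{ov}(Q)\le4r^2n\,\xi_s$. Hence
$$\mathbb E\operatorname{ov}(Q)\le r^2\,\mathbb P(\Omega_0^c)+4r^2n\,\mathbb E[\xi_s\mathbf 1_{\Omega_0}]\le\varepsilon$$
for all large $s$, uniformly in $T$. The pair $(C_s,y)$ is independent of $A(T:s)$, so one of its finitely many values achieves the same bound. $\square$

### Proof of Theorem 1

*Proof of (i)$\Rightarrow$(ii):* Deterministic steps have zero variance, so no variant has a free shuffle. It is therefore enough to treat the chain itself. Let $r$ be its almost-sure rank, and let $\bar r$ be the rank of its expected chain.

For fixed $t$, the process $T\mapsto\pi^\alpha(T)A(T:t)$ is a bounded martingale. The limits (3) thus exist almost surely, have means $\pi^\alpha(t)$, and are absolute probability sequences of the realization. By concavity and Lemma 1(c),
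$$\mathbb E\sum_i\min\{\hat\pi^\alpha_i(t),\hat\pi_i^\beta(t)\}\to0\qquad(\alpha\ne\beta).$$
Almost surely, therefore, the vectors $\hat\pi^\alpha(t)$ converge along some subsequence to probability vectors with disjoint supports. In particular the sequences $\hat\pi^\alpha$ are linearly independent, and $r\ge\bar r$.

Suppose that $r>\bar r$. Take $\varepsilon\le1/(4r^3)$ from Lemma 4 with $\kappa=1/16$. Fix $s$ large enough for Lemma 5 and for $\sum_{t\ge s}b_t\le\varepsilon$. For every $T>s$, these two lemmas give a test with $k=r$ whose outcome $Q$ on $A(T:s)$ satisfies
$$\mathbb E\|\mathbb EQ-Q^\sharp\|_2\le\sqrt{\operatorname{Var}Q}+r^3\,\mathbb E\operatorname{ov}(Q)\le\tfrac12.$$
Thus $\mathbb EQ$ is within $1/2$ of some permutation matrix, and all its $r$ singular values are at least $1/2$.

However, $\mathbb EQ=(\bar A(T:s)C)[y]$ by independence. By Lemma 1(a), the distance from $\bar A(T:s)$ to the set of matrices of rank at most $\bar r$ tends to zero as $T\to\infty$. There are finitely many tests, so the smallest singular value of $\mathbb EQ$ tends to zero. This contradiction proves $r=\bar r$.

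The sequences $\hat\pi^\alpha$ now form a basis of the linear span of $\mathcal A$. Write any $q\in\mathcal A$ as $\sum_\alpha c_\alpha\hat\pi^\alpha$. Then $\sum_\alpha c_\alpha=1$, and the disjoint limiting supports force $c_\alpha\ge0$. Hence the $\hat\pi^\alpha$ are exactly the extreme points, which proves the last assertion of the theorem.

*Proof of (ii)$\Rightarrow$(iii):* This follows from Lemma 1(a).

*Proof of (iii)$\Rightarrow$(i):* Suppose that a test $(k,y,C)$ and times $t_1<t_2<\cdots$ form a free shuffle. The entries of $y$ are distinct, because a repeated entry would force every overlap to be at least $2/k$.

In this part, subscripts on matrices index time. Write
$$Q_\ell=(A(t_\ell)C)[y],\qquad P_\ell=Q_\ell^\sharp,\qquad e_\ell=\mathbb E\|Q_\ell-P_\ell\|_1,\qquad w_\ell=\operatorname{Var}P_\ell.$$
By (2), $\sum_\ell e_\ell<\infty$. Since $w_\ell\ge\frac12\operatorname{Var}Q_\ell-e_\ell$, we also have $\sum_\ell w_\ell=\infty$.

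The mean $\bar P_\ell=\mathbb EP_\ell$ is doubly stochastic, and $\|\bar P_\ell\|_2^2=k-w_\ell$. For a column vector $z\perp\mathbf 1$ and a uniformly random permutation matrix $\Pi$,
$$\mathbb E[\Pi zz^\top\Pi^\top]=\frac{\|z\|_2^2}{k-1}\Big(I-\frac1k\mathbf 1\mathbf 1^\top\Big),$$
and therefore
$$\mathbb E\|\bar P_\ell\Pi z\|_2^2=\Big(1-\frac{w_\ell}{k-1}\Big)\|z\|_2^2.$$
Doubly stochastic matrices preserve $\mathbf 1^\perp$ and do not increase Euclidean norms. So for independent uniform $\Pi_1,\Pi_2,\dots$, almost surely,
$$\bar P_m\Pi_m\cdots\bar P_\ell\Pi_\ell\to\tfrac1k\mathbf 1\mathbf 1^\top\quad\text{as }m\to\infty,\text{ for every }\ell.\tag{8}$$
Fix one deterministic sequence $\{\Pi_\ell\}$ satisfying (8). With $U=I[y]$, form the variant
$$C\Pi_1U,\ \ A(t_1),\ \ C\Pi_2U,\ \ A(t_2),\ \ \dots$$
Let $M_{m,\ell}$ be its backward product from $C\Pi_\ell U$ through $A(t_m)$. Since $UA(t_j)C=Q_j$,
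$$UM_{m,\ell}=Q_m\Pi_m\cdots Q_\ell\Pi_\ell\,U.\tag{9}$$
By telescoping, replacing every $Q_j$ by $P_j$ changes each row of (9) by at most $\sum_{j\ge\ell}\|Q_j-P_j\|_1$ in $\|\cdot\|_1$.

Almost surely this sum is less than $1/2$ for some $\ell$. For that $\ell$, rows $y_1$ and $y_2$ of $M_{m,\ell}$ remain at distance at least 1 for all $m\geq\ell$. The variant is therefore almost surely not ergodic.

For its expected chain, let $d(M)$ be the largest $\|\cdot\|_1$ distance between two rows of $M$. Multiplication by a stochastic matrix on either side does not increase $d$. By (8), (9) and independence,
$$\limsup_{m\to\infty}d(U\,\mathbb EM_{m,\ell})\le2\sum_{j\ge\ell}e_j.$$
Fix a starting time. For all large $\ell$ and all $m\ge\ell$, every sufficiently long product of the expected chain from that time contains $U\,\mathbb EM_{m,\ell}$ as a factor. Letting $m\to\infty$ and then $\ell\to\infty$ shows that $d$ tends to zero along these products. By Lemma 1(a), the expected chain is ergodic, so (iii) fails. $\square$

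### Proof of Theorem 2

Part (ii) follows from part (i) and Theorem 1, so we prove (i).

*Necessity.* Choose $\theta\in\Theta^*\setminus\{\theta^*\}$, a time $s$ and an agent $j$. Take priors supported on $\{\theta^*,\theta\}$, with $\mu_{i,s}(\theta)=\frac12\mathbf 1_{\{i=j\}}$. Bayesian updating leaves such beliefs unchanged, so $\mu_{i,T}(\theta)=\frac12A(T:s)_{ij}$. Agreement for all $s$ and $j$ implies almost-sure ergodicity.

*Sufficiency.* By Assumption III we may condition on the chain and treat it as deterministic and ergodic. Let $q$ be its absolute probability sequence. Fix the starting time $s$, the priors, and $\theta\in\Theta^*$.

The column vectors $\mu_t(\theta)$ and $z(t)=\mu_t(\Theta^*)$ both solve the linear recursion
$$w_i(t+1)=a_{ii}(t)L_i(t)w_i(t)+\sum_{j\ne i}a_{ij}(t)w_j(t),\qquad L_i(t)=\frac{l_i(\omega_{i,t+1}|\theta^*)}{m_{i,t}(\omega_{i,t+1})}.\tag{10}$$
Moreover, $0<z_i(t)\le1$. Let $\nu_t^-$ and $\nu_t^+$ be the minimum and maximum over $i$ of $\mu_{i,t}(\theta)/z_i(t)$, and put $d_t=\nu_t^+-\nu_t^-$.

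For fixed $t$, the vectors
$$w^-(T)=\mu_T(\theta)-\nu_t^-z(T),\qquad w^+(T)=\nu_t^+z(T)-\mu_T(\theta)$$
solve (10) for $T\ge t$. They are non-negative at $T=t$, and hence at all later times. So $\nu^-_t$ is nondecreasing, $\nu_t^+$ is nonincreasing, and $d_t$ decreases to a limit $d_\infty$. Since $z_i(T)\le1$,
$$d_t-d_T\ge\min_iw_i^-(T)+\min_iw_i^+(T).\tag{11}$$

By ergodicity, we can choose a deterministic $T>t$ such that every row of $A(T:t)$ is entrywise at least $q(t)/2$. Let $z_0=\min_iz_i(s)>0$ and $0<\lambda<1/(3n)$. By Lemma 8 in the appendix and Markov's inequality, the following hold for all $i$ with probability at least $1-3n\lambda$:
$$w_i^\pm(T)\ge\tfrac\lambda2\,q(t)w^\pm(t),\qquad z_i(t)\ge\lambda z_0.$$
Because $w^-(t)+w^+(t)=d_tz(t)$, inequality (11) then gives
$$d_\infty\le(1-\lambda^2z_0/2)\,d_t.$$
With probability at least $1-3n\lambda$, this holds for infinitely many $t$, which forces $d_\infty=0$. Letting $\lambda\to0$ shows that $\nu^-_t$ and $\nu^+_t$ almost surely have the same limit. $\square$

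## 5 APPLICATIONS

### 5.1 Families of Random Mechanisms

Let $\mathcal L$ be a family of laws on $n\times n$ stochastic matrices. Consider all independent chains in which each step is deterministic or has its law in $\mathcal L$. Call $\mathcal L$ *faithful* if each such chain is almost surely ergodic exactly when its expected chain is ergodic.

**Corollary 1.** *The family $\mathcal L$ is faithful if and only if there is a constant $\Gamma<\infty$ such that*
$$\operatorname{Var}Q\le\Gamma\,\mathbb E\operatorname{ov}(Q)\tag{12}$$
*for the outcome $Q$ of every test under every law in $\mathcal L$.*

**Proof:** Inequality (12) excludes free shuffles, so Theorem 1 gives sufficiency.

Suppose that no $\Gamma$ works. There are finitely many tests, so for one of them there are laws in $\mathcal L$ whose variances $v_m$ and mean overlaps $o_m$ satisfy $v_m>2^mo_m$. Use the $m$-th law for $\lceil1/v_m\rceil$ consecutive steps. Since $v_m\le n$, the variances have infinite sum and the mean overlaps have finite sum. By Theorem 1, a variant of this chain shows that $\mathcal L$ is not faithful. $\square$

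### 5.2 A Criterion in Terms of Graphs

Let $\mathcal G$ be a set of digraphs on $[n]$. Write $N_G(i)$ for the set of agents whom $i$ hears in $G$. We require this set to be nonempty, but it need not contain $i$.

A *switch* consists of graphs $G,G'\in\mathcal G$, agents $y_1,\dots,y_k$ with $k\ge2$, and disjoint sets $I_1,\dots,I_k$ such that
$$N_G(y_\alpha)\subset I_\alpha\quad\text{and}\quad N_{G'}(y_\alpha)\subset I_{\alpha+1}\qquad\text{for all }\alpha,\text{ with }I_{k+1}=I_1.$$

**Corollary 2.** *Fix $0<\delta\le1/n$. Let $\mathcal L$ consist of all laws on stochastic matrices whose graph lies in $\mathcal G$ and whose nonzero entries are at least $\delta$. Then $\mathcal L$ is faithful if and only if $\mathcal G$ contains no switch.*

**Proof:** Given a switch, color $I_\alpha$ with $\alpha$ and color the remaining agents arbitrarily. Toss a fair coin between $G$ and $G'$, using uniform weights in each row. The outcome takes two different permutation values, so (12) fails.

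Conversely, suppose there is no switch, and fix a test. Two admissible matrices cannot have different permutations $\sigma,\sigma'$ as outcomes. Indeed, a nontrivial cycle of $\sigma^{-1}\sigma'$, together with the corresponding color classes, would be a switch. So there is a permutation matrix $P$ with $Q=P$ whenever $\operatorname{ov}(Q)=0$. In all other cases $\operatorname{ov}(Q)\ge2\delta^2$. Hence
$$\operatorname{Var}Q\le\mathbb E\|Q-P\|_2^2\le2k\,\mathbb P(\operatorname{ov}(Q)>0)\le n\delta^{-2}\,\mathbb E\operatorname{ov}(Q).\qquad\square$$

For example, there is no switch if every agent always hears more than half of a prescribed set of neighbors. Link failures within a time step may then be arbitrarily correlated, and no self-loops are needed. The constant above does not depend on $\mathcal G$, so the prescribed sets may also change deterministically with time.

### 5.3 Independent Choices, Asynchronous Updates and Broadcasts

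**Corollary 3.** *Fix $0<\delta\le1$. An independent chain has no free shuffle if each $A(t)$ is of one of the following types, where the type may change with $t$.*

*(a) The rows of $A(t)$ are pairwise independent.*

*(b) $\mathbb P(A(t)=I)\ge\delta$, and in every realization the nonzero off-diagonal entries lie in a single row or in a single column.*

*(c) $\mathbb E[a_{ii}(t)a_{ij}(t)]\ge\delta\,\mathbb E[a_{ij}(t)]$ for all $i\ne j$, which is the feedback property used in [3, 7].*

**Proof:** We verify (12) with $\Gamma=n^3/\delta$. We use throughout that $\operatorname{Var}Q\le k-\|\mathbb EQ\|_2^2\le k$.

(a) If $y$ has a repeated entry, then $\operatorname{ov}(Q)\ge2/k$, which suffices. Otherwise $\mathbb E\operatorname{ov}(Q)=\operatorname{ov}(\mathbb EQ)$, and we apply (2) to $\mathbb EQ$.

(b) If $C[y]$ is not a permutation matrix, then $\mathbb E\operatorname{ov}(Q)\ge2\delta$, which suffices. Otherwise let $\sigma(\alpha)$ be the color of $y_\alpha$. Under either restriction on the off-diagonal entries, $Q_{\alpha\sigma(\beta)}>0$ with $\alpha\ne\beta$ implies $Q_{\beta\sigma(\beta)}=1$. Therefore
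$$\operatorname{ov}(Q)\ge\sum_{\alpha\ne\beta}Q_{\alpha\sigma(\beta)}=\tfrac12\|Q-C[y]\|_1,$$
and $\operatorname{Var}Q\le2\,\mathbb E\operatorname{ov}(Q)$.

(c) With $i=y_\alpha$,
$$1-\|\mathbb EQ_\alpha\|_2^2\le\sum_{j}\mathbb E[a_{ij}]\,\|C_j-C_i\|_2^2\le\frac1{2\delta}\,\mathbb E\sum_{j,j'}a_{ij}a_{ij'}\|C_j-C_{j'}\|_2^2=\frac1\delta\,\mathbb E\big(1-\|Q_\alpha\|_2^2\big).$$
Now sum over $\alpha$ and use (2). $\square$

Types (a) and (b) allow agents to discard their own opinions completely. Example 1 shows that the idle probability in (b) cannot be omitted.

### 5.4 A Connectivity Criterion in Class $\mathcal P^*$

An independent chain belongs to Class $\mathcal P^*$ if its expected chain has an absolute probability sequence whose entries are bounded below by a positive constant. Bolouki and Malhamé [13, Corollary 2] proved that a deterministic chain $\{\bar A(t)\}$ in this class is ergodic if and only if
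$$\sum_{t\ge0}\Big(\sum_{i\in S(t+1),\,j\notin S(t)}\bar a_{ij}(t)+\sum_{i\notin S(t+1),\,j\in S(t)}\bar a_{ij}(t)\Big)=\infty\tag{13}$$
for every sequence of nonempty proper subsets $S(t)\subset[n]$. Combining this with Theorem 2 gives the following.

**Corollary 4.** *Suppose that Assumptions I–III hold, the chain belongs to Class $\mathcal P^*$, and $|\Theta^*|\ge2$. Then the agents agree on $\Theta^*$ if and only if (13) holds for every such sequence of subsets.*

**Remark 2.** Independence cannot simply be dropped from Theorem 1, even for self-confident agents. Take three agents, of whom agent 2 never moves. In round $m\geq1$, agent 3 first moves halfway toward agent 1, and does so $m$ times. One fair coin then governs two further steps. In the first, agent 3 moves halfway toward agent 2 if the coin shows heads. In the second, agent 1 moves halfway toward agent 3 if it shows tails.

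All diagonal entries are at least $1/2$, so the computation for Corollary 3(c) excludes free shuffles. In the chain $\{\bar A(t)\}$, every round gives every agent weight at least $1/16$ on agent 2, so this chain is ergodic. In each realization, however, agent 1 moves by at most $2^{-m-1}$ times the initial range in round $m$. Hence no realization is ergodic.

## 6 CONCLUSIONS AND FUTURE DIRECTIONS

For independent chains, we showed that the mean network can fail to determine ergodicity, or more generally the rank, only when there is a free shuffle. Every free shuffle causes such a failure in some variant of the chain. This characterizes the faithful families of random mechanisms, with no assumption of self-confidence or Class $\mathcal P^*$. When there is no free shuffle and the network is independent of the signals, it also gives a necessary and sufficient condition on the mean network for non-Bayesian agents to agree on the states that they cannot distinguish.

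Three questions remain open in this work.

1. ***Quantitative Bounds:*** The constants in Lemma 2 grow very quickly with $N$. Their true order, and the best dependence of $\varepsilon$ on $n$ in Lemma 4, would determine whether our method gives useful consensus times.
2. ***Dependent Digraphs:*** Remark 2 shows that for dependent chains the one-step laws are insufficient. An analogue of Theorem 1 would need to use joint laws.
3. ***Identifiable States:*** Theorem 2 concerns agreement within $\Theta^*$. It does not decide when the agents rule out the states outside $\Theta^*$, which is the learning problem posed in [3].

## Appendix: Relevant Lemmas

**Lemma 6.** *Every $k\times k$ stochastic matrix $Q$ with $k\ge2$ satisfies (2).*

**Proof:** For $\alpha\ne\beta$, the rows $Q^\sharp_\alpha$ and $Q^\sharp_\beta$ are orthogonal, so
$$\langle Q_\alpha,Q_\beta\rangle\le\|Q_\alpha-Q_\alpha^\sharp\|_1+\|Q_\beta-Q^\sharp_\beta\|_1.$$
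Summing over pairs gives the first inequality.

For the second, let $\sigma(\alpha)$ be the position of a largest entry of row $\alpha$. That entry is at least $1/k$. If $\sigma$ is not injective, then $\operatorname{ov}(Q)\ge2/k^2$, and so $\|Q-Q^\sharp\|_1\le2k\le k^3\operatorname{ov}(Q)$. If $\sigma$ is a permutation, then
$$\operatorname{ov}(Q)\ge\sum_{\alpha\ne\beta}Q_{\alpha\sigma(\beta)}Q_{\beta\sigma(\beta)}\ge\frac1k\sum_\alpha(1-Q_{\alpha\sigma(\alpha)})\ge\frac{\|Q-Q^\sharp\|_1}{2k},$$
and $2k\le k^3$.

Finally, applying $1-x^2\le2(1-x)$ to the entries of $Q$ selected by $Q^\sharp$ gives $k-\|Q\|_2^2\le\|Q-Q^\sharp\|_1$. $\square$

**Lemma 7.** *If there is no free shuffle, then (5) holds for some $\Gamma<\infty$ and some summable sequence $b_t\ge0$.*

**Proof:** Fix a test, and write $v_t=\operatorname{Var}Q(t)\le n$ and $o_t=\mathbb E\operatorname{ov}(Q(t))$. Suppose that $\sum_t(v_t-\Gamma o_t)^+=\infty$ for every $\Gamma$. Then we can choose disjoint finite sets $\mathcal T_m$ on which $v_t>2^mo_t$ and for which $1\le\sum_{t\in\mathcal T_m}v_t\le n+1$. Their union gives a free shuffle, a contradiction.

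So the series converges for some $\Gamma$. Take the largest of these constants over the finitely many tests, and let $b_t$ be the sum over all tests of $(v_t-\Gamma o_t)^+$. $\square$

**Lemma 8.** *Let the chain be deterministic, and let $\mathcal B_t$ be generated by the signals up to time $t$. Let $w$ solve (10) from time $t$ onward, with $w(t)\ge0$ measurable with respect to $\mathcal B_t$. Then for all $T\ge t$ and all $i$,*
$$\mathbb E\left[\frac{(A(T:t)w(t))_i}{w_i(T)}\ \Big|\ \mathcal B_t\right]\le1,$$
*where $0/0$ is read as $0$.*

**Proof:** For each path $p=(p_t,\dots,p_T)$ of agents with $p_T=i$, put
$$c_p=w_{p_t}(t)\prod_{u=t}^{T-1}a_{p_{u+1}p_u}(u),\qquad\Lambda_p=\prod_{u:\,p_{u+1}=p_u}L_{p_u}(u)>0.$$
Then $w_i(T)=\sum_pc_p\Lambda_p$ and $(A(T:t)w(t))_i=\sum_pc_p$, and each $c_p$ is $\mathcal B_t$-measurable.

Since $m_{j,u}$ is a probability distribution on the signals of agent $j$, we have $\mathbb E[1/L_j(u)\mid\mathcal B_u]=1$. Iterating gives $\mathbb E[1/\Lambda_p\mid\mathcal B_t]=1$. When $\sum_pc_p>0$, the Cauchy–Schwarz inequality yields
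$$\frac{\sum_pc_p}{\sum_pc_p\Lambda_p}\le\frac{\sum_pc_p/\Lambda_p}{\sum_pc_p},$$
and the right side has conditional mean 1. $\square$
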